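# Prescribed Singular Values in Null Spaces and the Best Exponent in Schatten p-Quasi-Norm Minimization for Wide Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We first show that, for $1\ll k\ll\min\{m,n\}$, every subspace of codimension $\ell$ of the real $m\times n$ matrices contains, up to an error $o(k)$, a matrix with any prescribed singular values $1=\tau_1\ge\dots\ge\tau_k\ge0$ satisfying $\ell\le n(\sum\tau_i)^2/\sum\tau_i^2$. We then determine how many measurements Schatten $p$-quasi-norm minimization needs to recover all matrices of rank $s$ when the linear map may be designed freely. For fixed $0<p\le1$ and $1\ll s\ll m\ll n$, the answer is $(C_p+o(1))sn$, where $C_p=\sup_{0<t\le1}(1+t^{1-p})^2/(1+t^{2-p})$, and Gaussian maps attain it. A similar formula holds for concave penalties that are $O(t^q)$ at the origin for some $q>0$. In the same regime, with $1+\epsilon$ times as many measurements as rank minimization needs, the limiting best exponent is asymptotic to $2\sqrt\epsilon$ as $\epsilon\to0$.

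**Keywords and Phrases:** singular values, Schatten quasi-norm, null space property, lower bounds, low-rank matrix recovery

**Subject Classifications:** 15A18; 15A60; 46B09; 94A12

## 1 Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^\ell$ be a linear map with null space $\mathcal N(\mathcal A)$. A matrix $X^0$ of rank at most $s$ is to be found from $y=\mathcal A(X^0)$. The direct formulation is

$$\min\ \operatorname{rank}(X)\quad\text{such that}\quad\mathcal A(X)=y,\tag{1}$$

and a common substitute is

$$\min\ \|X\|_p^p=\sum_i\sigma_i^p(X)\quad\text{such that}\quad\mathcal A(X)=y,\tag{2}$$

where $0<p\le1$ and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values. In the noisy version of (2), one knows only that $\|\mathcal A(X^0)-y\|_2\le\eta$, and the constraint becomes $\|\mathcal A(X)-y\|_2\le\eta$.

**Definition 1.1** *A minimization problem* recovers rank $s$ *if every $X^0$ of rank at most $s$ is its unique minimizer for the data $y=\mathcal A(X^0)$. The restricted isometry constant $\delta_s$ (cf. [16]) is the least $\delta$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}(X)\le s$.*

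Lai, Liu, Li and Wang [10, Theorems 1.3 and 1.4] showed that if $\delta_{2s}<1$, then there is $p_0>0$ such that (2) recovers rank $s$ for all $p\le p_0$, with an error of order $s^{1/p-1/2}\eta$ in the noisy version. The *worst* map with a given $\delta_{2s}$ is understood through the work of Davies and Gribonval [4] and of Zhang and Li [23]. We ask instead about the *best* map with a given number of measurements: how large can its $p_0$ be? In particular, could a well-designed map allow a fixed exponent with essentially no more measurements than (1) needs?

A bound on $p_0$ for all maps requires finding, in an arbitrary null space, a matrix with unfavorable singular values. Our first result says that the singular values can be prescribed almost freely.

**Theorem 1.1** *Let $0<p\le1$ and $\epsilon>0$. There is $K=K(p,\epsilon)$ with the following property. Suppose that $k\ge K$, $\min\{m,n\}\ge Kk$, $1=\tau_1\ge\dots\ge\tau_k\ge0$, and*

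$$\ell\le n\,\frac{(\tau_1+\dots+\tau_k)^2}{\tau_1^2+\dots+\tau_k^2}.\tag{3}$$

*Then for every linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^\ell$ there are a matrix $X$ with singular values $\tau_1,\dots,\tau_k,0,\dots,0$ and a matrix $H\in\mathcal N(\mathcal A)$ such that*

$$\|X-H\|_p^p+\|X-H\|_1\le\epsilon k.$$

When $m/n\to0$ and $\sum\tau_i^2$ is of order $k$, condition (3) is asymptotically necessary for a Gaussian map (Remark 4.1). In this sense, every subspace of wide matrices has all the low-rank spectra that a random subspace has.

We apply Theorem 1.1 to a general penalty. Let $f:\mathbb R_+\to\mathbb R_+$ be concave, with $f(0)=0$ and $f(t)>0$ for $t>0$. Consider

$$\min\ F(X)=\sum_if(\sigma_i(X))\quad\text{such that}\quad\mathcal A(X)=y,\tag{4}$$

and define

$$C_f=\sup\left\{\frac{(1+bt)^2}{1+bt^2}:\ x>0,\ 0<t\le1,\ b=\frac{f(x)}{f(tx)}\right\}.\tag{5}$$

Taking $t=1$ gives $C_f\ge2$. Concavity gives $bt\le1$, so $C_f\le4$.

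**Theorem 1.2** *Let $f$ be as above, and assume that $f(t)=O(t^q)$ as $t\to0$ for some $q\in(0,1]$.*

*(i) For every $C<C_f$ there are $K,c>0$ with the following property. If $s\ge K$, $\min\{m,n\}\ge Ks$ and $\ell\le Csn$, then for every linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^\ell$ there are $X^0$ of rank $s$ and $X$ such that*

$$\mathcal A(X)=\mathcal A(X^0),\qquad F(X)\le(1-c)F(X^0).$$

*(ii) Suppose that $u=\sqrt{\ell-1}-\sqrt{C_fs}\,(\sqrt m+\sqrt n)>0$. For a map with independent standard normal entries, (4) recovers rank $s$ with probability at least $1-e^{-u^2/2}$.*

*Consequently, if $s$, $m/s$ and $n/m$ tend to infinity, the least $\ell$ for which (4) recovers rank $s$ with some linear map is $(C_f+o(1))sn$.*

For $f(t)=t^p$ the constant is

$$C_p=\sup_{0<t\le1}\frac{(1+t^{1-p})^2}{1+t^{2-p}}.\tag{6}$$

It increases continuously and strictly from $C_0=2$ to $C_1=4$. For $2<C<4$, let $p(C)$ be the solution of $C_p=C$. This is the limit to which $p_0$ in the two theorems of [10] can be raised for wide matrices of growing rank.

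**Theorem 1.3** *Let $s$, $m/s$ and $n/m$ tend to infinity, and let $\ell/(sn)\to C\in(2,4)$.*

*(i) If $p(C)<p\le1$, there is $c>0$ such that eventually, for every linear map, some $X^0$ of rank $s$ satisfies $\|X^*-X^0\|_p\ge c\|X^0\|_p$ for every minimizer $X^*$ of (2) with $y=\mathcal A(X^0)$.*

*(ii) If $0<p_0<p(C)$, a map with independent $N(0,1/(2\ell))$ entries has the following properties with probability tending to one. It satisfies $\delta_{2s}<1$. For all $0<p\le p_0$, all $\eta\ge0$ and all $X^0$ of rank at most $s$, every minimizer of the noisy version of (2) satisfies*

$$\|X^*-X^0\|_p\le\frac{3\cdot2^{1/p}s^{1/p-1/2}\eta}{1-\sqrt{C_{p_0}/C}}.$$

*Moreover, $p(2+2\epsilon)\sim2\sqrt\epsilon$ as $\epsilon\to0$.*

In this regime (1) needs $(2+o(1))sn$ measurements. Since $C_{1/2}=1+2/\sqrt3$, the unavoidable cost of using $p=1/2$ is about $7.7\%$ more measurements.

We now compare these statements with earlier work. The bound $\ell\ge2sn$ holds for any recovery method, because $\mathcal A$ must be injective on the matrices supported in $2s$ rows; see [2], [5]. For square matrices, Eldar, Needell and Plan [5] proved that $4sn-4s^2$ generic measurements suffice for (1), and they asked what factor is lost by relaxing (1). Xu [21] studied the minimality of that number.

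For sparse vectors, Gelfand widths give lower bounds that exceed the dimension count [7]. Chávez-Domínguez and Kutzarova [3] computed the corresponding widths of Schatten balls and observed that they give no such improvement for matrices. For Gaussian maps, Oymak and Hassibi [13] derived sufficient conditions from Gordon's theorem [8]. Our proof of Theorem 1.2(ii) uses the same tool, together with the null space argument of [14], [22] and [10]. The new results are the statements about all maps. We know of no published lower bound for (2), valid for all maps, whose leading constant exceeds the one required for injectivity.

We use one known inequality for singular values, published by Yue and So [22] and by Foucart [6]. For its partial sum versions see [1] and [10].

**Theorem 1.4 ([22], [6])** *For a concave $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$ and matrices $A,B$ of the same size,*

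$$\sum_i|f(\sigma_i(A))-f(\sigma_i(B))|\le\sum_if(\sigma_i(A-B)).$$

In particular, $F$ and $\|\cdot\|_p^p$ are subadditive, which is Rotfel'd's inequality [17].

Theorem 1.1 is proved in §2, and Theorems 1.2 and 1.3 in §3. Their scope is discussed in §4. The Appendix contains the proof of a normalization lemma.

## 2 Proof of Theorem 1.1

From now on $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Put $\varrho(Y)=\|Y\|_p^p+\|Y\|_1$.

It suffices to treat spectra with finitely many values. Fix $t_1>\dots>t_d>0$, positive weights $\alpha_1,\dots,\alpha_d$ of sum one, and a number $\theta$ with

$$0<\theta<\theta_0:=\frac{(\sum_j\alpha_jt_j)^2}{\sum_j\alpha_jt_j^2}.\tag{7}$$

Note that $\theta_0\le1$.

**Theorem 2.1** *Consider a sequence of linear maps $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^\ell$ and of integers $k=k_1+\dots+k_d$ such that*

$$k\to\infty,\qquad k_j/k\to\alpha_j,\qquad k/\min\{m,n\}\to0,\qquad\ell\le\theta kn.$$

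*There are matrices $X$, whose nonzero singular values are the $t_j$ with multiplicities $k_j$, and $H\in\mathcal N(\mathcal A)$ such that $\varrho(X-H)=o(k)$.*

**Proof of Theorem 1.1.** Suppose that no $K$ works, and take a sequence of counterexamples with $K\to\infty$. Set $\tau_i=0$ for $i>k$. By Helly's selection theorem, a subsequence of the functions $x\mapsto\tau_{\lceil kx\rceil}$ converges pointwise on $(0,\infty)$ to a nonincreasing function $\phi$. Since $H=0$ does not satisfy the conclusion, $\int(\phi^p+\phi)\ge\epsilon$.

Write $R(\phi)=(\int\phi)^2/\int\phi^2$. By (3), $\limsup\ell/(kn)\le R(\phi)$. Replacing $\phi(x)$ by $\phi(x/\lambda)$ multiplies $R$ by $\lambda$. Take $\lambda>1$ close to one, and then round the values down to a sufficiently fine grid. This gives a nonincreasing step function $\psi$ with

$$R(\psi)>R(\phi),\qquad\int\big(|\psi-\phi|^p+|\psi-\phi|\big)<\epsilon/2.$$

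Let $\psi$ take its positive values $t_j$ on intervals of lengths $a\alpha_j$, where $\sum\alpha_j=1$. Then $R(\psi)=a\theta_0$, and the sequence $\psi(i/k)$ has $k'\sim ak$ nonzero terms. Hence eventually $\ell\le\theta k'n$ for a fixed $\theta<\theta_0$.

Theorem 2.1 gives $X'$ with singular values $\psi(i/k)$ and $H\in\mathcal N(\mathcal A)$ with $\varrho(X'-H)=o(k)$. Replace the singular values of $X'$ by the $\tau_i$, keeping the singular vectors. The resulting $X$ satisfies $\varrho(X-H)\le\epsilon k/2+o(k)$, a contradiction. ■

Theorem 2.1 rests on two lemmas. The first says that a random block-diagonal quadratic form has many negative directions on any subspace of small codimension. For two weights, the threshold corresponds to the edge of Wachter's law [19]. Universal bounds for the low moments of this law were found by Haikin, Zamir and Gavish [9]. Our proof changes one block at a time in a resolvent, a device that goes back to Marchenko and Pastur [12].

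**Lemma 2.1** *Assume (7), and let $z\in\mathbb R^d\setminus\{0\}$ satisfy $\sum_j\alpha_jt_j^2z_j\le0$. There is $c\in(0,1]$, depending only on $z,\alpha,t,\theta$, with the following property. Let $k,n\ge1$, and let $N\subset(\mathbb R^n)^k$ be a subspace of codimension at most $\theta kn$. Let $\xi_1,\dots,\xi_k$ be independent labels with $\mathbb P(\xi_i=j)=\alpha_j$. Then the quadratic form*

$$(x_1,\dots,x_k)\mapsto\sum_iz_{\xi_i}|x_i|^2,$$

*restricted to $N$, has in expectation at least $ckn$ eigenvalues below $-c$.*

**Proof.** Renumber so that $z_1=\min_jz_j$, which is negative. Put $\zeta_j=z_j+2c$, with $c>0$ so small that $\zeta_1<0$ and

$$\theta_1:=\frac{\theta_0}{1+2c/|\zeta_1|}>\theta.$$

For $y>|\zeta_1|$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_j\alpha_jt_j\Big)^2\le\sum_j\frac{\alpha_jy}{y+\zeta_j}\cdot\sum_j\alpha_jt_j^2\Big(1+\frac{\zeta_j}y\Big).$$

The last sum is at most $(1+2c/|\zeta_1|)\sum_j\alpha_jt_j^2$, so $\sum_j\alpha_jy/(y+\zeta_j)\ge\theta_1$. Put $a_j=\zeta_j-\zeta_1\ge0$ and substitute $y=1/x-\zeta_1$. We obtain

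$$h(x):=\sum_j\frac{\alpha_j\zeta_jx}{1+a_jx}\le1-\theta_1\qquad(x\ge0),\tag{8}$$

where the case $x=0$ follows by continuity.

Let $R_i:N\to\mathbb R^n$ select the $i$-th block, so that $\sum_iR_i^\top R_i=I_N$. Define symmetric operators on $N$ by

$$T_\xi=\sum_i\zeta_{\xi_i}R_i^\top R_i,\qquad G_\xi=\max\{T_\xi,c\}^{-1},\qquad\Delta_\xi=I-T_\xi G_\xi,$$

where the maximum is applied to the eigenvalues. Let $\nu$ be the number of eigenvalues of $T_\xi$ below $c$. This is the number to be estimated. We have $0\prec G_\xi\preceq I/c$. The operator $\Delta_\xi$ has rank $\nu$ and norm at most $1+|\zeta_1|/c$. Below, $D$ denotes constants independent of $k$, $n$ and $N$.

Fix $i$. Write $T_{ij},G_{ij},\Delta_{ij}$ for the three operators with the label $\xi_i$ replaced by $j$, and put $g_{ij}=R_iG_{ij}R_i^\top\succeq0$. Since $T_{ij}-T_{i1}=a_jR_i^\top R_i$,

$$a_jG_{i1}R_i^\top R_iG_{ij}=G_{i1}(I-\Delta_{ij})-(I-\Delta_{i1})G_{ij}.$$

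Multiplying by $R_i$ on the left and by $R_i^\top$ on the right gives

$$(I+a_jg_{i1})g_{ij}=g_{i1}+R_i(\Delta_{i1}G_{ij}-G_{i1}\Delta_{ij})R_i^\top.$$

As $\|(I+a_jg_{i1})^{-1}\|\le1$, it follows that

$$\big|\operatorname{tr}g_{ij}-\operatorname{tr}\big[(I+a_jg_{i1})^{-1}g_{i1}\big]\big|\le\frac{\sqrt n}c\big(\|R_i\Delta_{i1}\|_F+\|R_i\Delta_{ij}\|_F\big).\tag{9}$$

The operator $\Delta_{ij}$ is independent of $\xi_i$, and it equals $\Delta_\xi$ when $\xi_i=j$. Therefore

$$\sum_i\mathbb E\|R_i\Delta_{ij}\|_F^2\le\alpha_j^{-1}\sum_i\mathbb E\|R_i\Delta_\xi\|_F^2=\alpha_j^{-1}\mathbb E\|\Delta_\xi\|_F^2\le D\,\mathbb E\nu.$$

By Cauchy–Schwarz, the expectations of the right side of (9) have sum over $i$ at most $D\sqrt{kn\,\mathbb E\nu}$. Consequently

$$
\begin{aligned}
(1-\theta)kn-D\,\mathbb E\nu&\le\mathbb E\operatorname{tr}(T_\xi G_\xi)=\sum_{i,j}\alpha_j\zeta_j\,\mathbb E\operatorname{tr}g_{ij}\\
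&\le\sum_i\mathbb E\operatorname{tr}h(g_{i1})+D\sqrt{kn\,\mathbb E\nu}\\
&\le(1-\theta_1)kn+D\sqrt{kn\,\mathbb E\nu},
\end{aligned}
$$

where the last step uses (8). Since $\theta_1>\theta$, the ratio $\mathbb E\nu/(kn)$ is bounded below by a positive constant. Decreasing $c$ if necessary proves the lemma. ■

Lemma 2.1 will lead to a low-rank matrix with small measurements, which must then be moved into $\mathcal N(\mathcal A)$. Orthogonal projection is unsuitable for $p<1$, because the correction may have full rank. The second lemma provides a normalization of $\mathcal A$ in which the correction is cheap. For $u\in\mathbb R^m$, define the $\ell\times n$ matrix $A(u)$ by $A(u)x=\mathcal A(ux^\top)$.

**Lemma 2.2** *For $0<p\le1$ and $0<\gamma<1$ there are constants $D_p$ and $\Lambda=\Lambda(p,\gamma)$ with the following property. Let $k\le m$ and $1\le\ell\le kn$, and let $\mathcal A$ be surjective. After composing $\mathcal A$ with a suitable invertible map of $\mathbb R^\ell$, we have:*

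*(a) There are subspaces $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$, of dimensions $m'\ge m/2$ and $n'\ge(1-\gamma)n$, such that $\|A(u)|_{\mathcal V}\|_F^2\le\Lambda n'|u|^2$ for all $u\in\mathcal U$.*

*(b) Every $y\in\mathbb R^\ell$ equals $\mathcal A(Y)$ for some $Y$ satisfying $\|Y\|_r^r\le D_pk^{1-r/2}|y|^r$ for both $r=p$ and $r=1$.*

The proof is given in Appendix 5.1.

**Proof of Theorem 2.1.** We may assume that $\mathcal A$ is nonzero and surjective. Choose $\gamma$ with $\theta'=\theta/(1-\gamma)<\theta_0$, and normalize $\mathcal A$ by Lemma 2.2. This does not change its null space. Fix $\omega>0$ and a partition $S_1,\dots,S_d$ of $\{1,\dots,k\}$ with $|S_j|=k_j$. The constants $D$ below depend neither on $\omega$ nor on the position in the sequence.

Let $U=[u_1,\dots,u_k]$ have independent centered Gaussian columns in $\mathcal U$ with covariance $I_{\mathcal U}/m'$. Define

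$$B:\mathcal V^k\to\mathbb R^\ell,\qquad Bx=\sum_iA(u_i)x_i=\mathcal A\Big(\sum_iu_ix_i^\top\Big).$$

Its kernel has codimension at most $\ell\le\theta'kn'$. We shall choose $x$ from a Gaussian distribution whose covariance depends on $U$.

*Step 1. A covariance for each linear inequality.* Put $w=(\alpha_jt_j^2)_{j\le d}$ and

$$\mathcal Z=\{z\in\mathbb R^d:\ \|z\|_\infty=1,\ \langle z,w\rangle\le0\}.$$

For $z\in\mathcal Z$, let $c_z$ be the constant of Lemma 2.1 with $\theta'$ in place of $\theta$. By compactness there is a finite set $\mathcal Z_0\subset\mathcal Z$ such that the open $\ell_\infty$-balls with centers $z\in\mathcal Z_0$ and radii $c_z/2$ cover $\mathcal Z$.

Fix $z\in\mathcal Z_0$. Let $Z$ be the operator on $\mathcal V^k$ that multiplies the blocks in $S_j$ by $z_j$. Let $\nu$ count the eigenvalues below $-c_z$ of the form $\langle Zx,x\rangle$ on $\ker B$. We claim that eventually

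$$\mathbb E\nu\ge c_zkn'/2.\tag{10}$$

Indeed, the $u_i$ are independent and identically distributed, so $\mathbb E\nu$ depends on the partition only through the sizes of its classes. Changing one label changes the form by rank at most $n'$, and hence changes $\nu$ by at most $n'$. The class sizes of the random labels in Lemma 2.1 differ from the $k_j$ by $o(k)$ in expectation. Applying that lemma conditionally on $U$ proves (10).

Now put

$$Q=(2I+Z+\omega^{-2}B^\top B)^{-1},\qquad\Sigma_z=\Big(Q-\frac{I}{2-c_z/2}\Big)_+,$$

where the subscript denotes the positive part. Then $0\preceq\Sigma_z\preceq Q\preceq I$. By the min–max principle, $Q$ has at least $\nu$ eigenvalues above $1/(2-c_z)$, so $\operatorname{tr}\Sigma_z\ge c_z\nu/8$.

Every $x$ in the range of $\Sigma_z$ satisfies $\langle Zx,x\rangle+\omega^{-2}|Bx|^2\le-c_z|x|^2/2$. Since $\|Z\|\le1$, this gives

$$\operatorname{tr}(Z\Sigma_z)\le-\frac{c_z}2\operatorname{tr}\Sigma_z,\qquad\operatorname{tr}(B\Sigma_zB^\top)\le\omega^2\operatorname{tr}\Sigma_z.\tag{11}$$

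We also need the dependence on $U$. We have $QB^\top BQ\preceq\omega^2Q$, so $\|BQ\|\le\omega$. The derivative of $Q$ in a direction $\dot B$ is $-\omega^{-2}Q(\dot B^\top B+B^\top\dot B)Q$, and its Frobenius norm is at most $2\|\dot B\|_F/\omega$. Taking the positive part is a contraction in the Frobenius norm. By Lemma 2.2(a),

$$\|\Sigma_z(U)-\Sigma_z(U')\|_F\le\frac{2\sqrt{\Lambda n'}}\omega\|U-U'\|_F.\tag{12}$$

*Step 2. Combining the covariances.* For $z\in\mathcal Z_0$, define $e(z)\in\mathbb R_+^d$ from the diagonal blocks of $\Sigma_z$:

$$e_j(z)=\frac1{kn'}\,\mathbb E\sum_{i\in S_j}\operatorname{tr}(\Sigma_z)_{ii}.$$

By Step 1,

$$\sum_je_j(z)\ge\frac{c_z^2}{16},\qquad\langle z,e(z)\rangle\le-\frac{c_z}2\sum_je_j(z).$$

Hence for every $z'\in\mathcal Z$ there is $z\in\mathcal Z_0$ with $\langle z',e(z)\rangle<0$. Thus no vector has negative inner product with $w$ and nonnegative inner product with all the $e(z)$. Farkas' lemma gives deterministic coefficients $\lambda_z\ge0$ such that

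$$w=\sum_{z\in\mathcal Z_0}\lambda_ze(z).$$

Summing the coordinates shows that $\sum_z\lambda_z\le D$.

Set $\Sigma=\sum_z\lambda_z\Sigma_z$. Given $U$, draw $x\sim N(0,\Sigma/n')$ and put $V=[x_1,\dots,x_k]\in\mathbb R^{n\times k}$. By (11),

$$\mathbb E|\mathcal A(UV^\top)|^2=\mathbb E|Bx|^2\le\omega^2k\sum_jw_j\le D\omega^2k.\tag{13}$$

*Step 3. The Gram matrices.* Let $M=\mathbb E[V^\top V\mid U]$, so that $M_{ii'}=\operatorname{tr}(\Sigma_{ii'})/n'$. Let $O$ be an orthogonal $k\times k$ matrix that is block diagonal for the partition. Replacing $U$ by $UO$ replaces $B$ by $B(O\otimes I)$. Since $O\otimes I$ commutes with each $Z$, it replaces $M$ by $O^\top MO$.

The law of $U$ is unchanged by this replacement, so $\mathbb EM$ commutes with all such $O$. It is therefore diagonal and constant on each $S_j$. By Step 2, its value on $S_j$ is $kw_j/k_j$, which tends to $t_j^2$. If $\mathsf T$ is the diagonal matrix with entries $t_j$ on $S_j$, then $\|\mathbb EM-\mathsf T^2\|_F^2=o(k)$.

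By (12), each entry of $M$ is a $(D/\omega)$-Lipschitz function of $U$. The Gaussian Poincaré inequality bounds its variance by $D/(\omega^2m)$.

Each entry of $V^\top V$ has the form $\langle Lx,x\rangle$, with $L$ symmetric and $\|L\|_F^2\le n'$. Its conditional variance given $U$ is

$$2\|\Sigma^{1/2}L\Sigma^{1/2}\|_F^2/n'^2\le D/n.$$

Adding over the $k^2$ entries, and computing the corresponding quantity for $U$ directly, we get

$$\mathbb E\|V^\top V-\mathsf T^2\|_F^2\le Dk^2\Big(\frac1{\omega^2m}+\frac1n\Big)+o(k)=o(k),\qquad\mathbb E\|U^\top U-I\|_F^2=\frac{k(k+1)}{m'}=o(k).\tag{14}$$

*Step 4. Conclusion.* By Markov's inequality, choose $U,V$ for which each of the three quantities in (13) and (14) is at most four times its expectation. Apply polar decomposition to $U$ and to $V\mathsf T^{-1}$, and use $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$. This gives $U_0,V_0$ with orthonormal columns such that

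$$\|U-U_0\|_F=o(\sqrt k),\qquad\|V-V_0\mathsf T\|_F=o(\sqrt k).$$

The matrix $X=U_0\mathsf TV_0^\top$ has the required singular values, and

$$\|UV^\top-X\|_1\le\|U-U_0\|_F\|V\|_F+\|U_0\|_F\|V-V_0\mathsf T\|_F=o(k).$$

The difference has rank at most $2k$, so Hölder's inequality gives $\varrho(UV^\top-X)=o(k)$.

By Lemma 2.2(b) and (13), there is $Y$ with $\mathcal A(Y)=\mathcal A(UV^\top)$ and $\varrho(Y)\le D(\omega^p+\omega)k$. Then $H=UV^\top-Y$ belongs to $\mathcal N(\mathcal A)$, and

$$\varrho(X-H)\le D(\omega^p+\omega)k+o(k).$$

Since $\omega$ is arbitrary, the infimum of $\varrho(X-H)/k$ over admissible pairs tends to zero. ■

## 3 Proof of Theorems 1.2 and 1.3

The following lemma explains the constant (5).

**Lemma 3.1** *Suppose that $\operatorname{rank}(X^0)\le s$ and $F(X^0+H)\le F(X^0)$. Then*

$$\sum_{i>s}f(\sigma_i(H))\le\sum_{i\le s}f(\sigma_i(H))\qquad\text{and}\qquad\|H\|_1^2\le C_f\,s\,\|H\|_F^2.\tag{15}$$

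**Proof.** Write $\sigma_i=\sigma_i(H)$, and assume that $H\ne0$. As in [10, Lemma 3.1], Theorem 1.4 gives

$$F(X^0+H)\ge F(X^0)-\sum_{i\le s}f(\sigma_i)+\sum_{i>s}f(\sigma_i).$$

This proves the first inequality.

Let $x=(s^{-1}\sum_{i\le s}\sigma_i^2)^{1/2}$. Then $\sum_{i\le s}\sigma_i\le sx$, and $\sigma_i\le x$ for $i>s$. The function $f$ is nondecreasing and concave, so the first inequality implies $\sum_{i>s}f(\sigma_i)\le sf(x)$.

Put $\lambda=\|H\|_1/\|H\|_F^2$ and $g(v)=2\lambda v-\lambda^2v^2$. Then

$$\frac{\|H\|_1^2}{\|H\|_F^2}=\sum_ig(\sigma_i)\le sg(x)+\sum_{i>s}g(\sigma_i).$$

If the last sum is not positive, the right side is at most $s$ and we are done. Otherwise, let $tx$ maximize $g/f$ among the nonzero $\sigma_i$ with $i>s$, and put $b=f(x)/f(tx)$. The last sum is at most $sb\,g(tx)$. Finally,

$$g(x)+b\,g(tx)=2\lambda x(1+bt)-\lambda^2x^2(1+bt^2)\le\frac{(1+bt)^2}{1+bt^2}\le C_f.\qquad■$$

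The next lemma is the form of Gordon's theorem that we need.

**Lemma 3.2** *Let $\mathcal G:\mathbb R^{m\times n}\to\mathbb R^\ell$ have independent standard normal entries, and let $r\ge1$ and $u>0$. Each of the inequalities*

$$\sqrt{\ell-1}-\sqrt r(\sqrt m+\sqrt n)-u<|\mathcal G(H)|<\sqrt\ell+\sqrt r(\sqrt m+\sqrt n)+u$$

*holds with probability at least $1-e^{-u^2/2}$ simultaneously for all $H$ with $\|H\|_F=1$ and $\|H\|_1^2\le r$.*

**Proof.** Let $\mathcal T$ be a closed subset of the unit sphere, and let $w(\mathcal T)=\mathbb E\max_{H\in\mathcal T}\langle G,H\rangle$, where $G$ is a standard Gaussian matrix. Gordon's theorem [8] gives

$$\sqrt{\ell-1}-w(\mathcal T)\le\mathbb E\min_{\mathcal T}|\mathcal G(H)|\le\mathbb E\max_{\mathcal T}|\mathcal G(H)|\le\sqrt\ell+w(\mathcal T).$$

For our set, $w(\mathcal T)\le\sqrt r\,\mathbb E\|G\|\le\sqrt r(\sqrt m+\sqrt n)$. Both extrema are 1-Lipschitz functions of $\mathcal G$, so Gaussian concentration completes the proof. ■

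**Proof of Theorem 1.2.** Part (ii) follows from Lemma 3.1 and Lemma 3.2 with $r=C_fs$.

For (i), use (5) and continuity in $b$ to choose $x>0$, $0<t\le1$ and $b$ with

$$0<b<\frac{f(x)}{f(tx)},\qquad\frac{(1+bt)^2}{1+bt^2}>C.$$

Let $\tau$ consist of $s$ entries equal to $1$ followed by $\lfloor bs\rfloor$ entries equal to $t$, and put $k=s+\lfloor bs\rfloor$. For large $s$, the assumption $\ell\le Csn$ implies (3).

Apply Theorem 1.1 with exponent $q$ and a small $\epsilon$, and multiply the resulting matrices by $x$. Splitting a singular value decomposition, we obtain an element

$$H=X^0-X^1-Y\in\mathcal N(\mathcal A).$$

Here $X^0$ has $s$ nonzero singular values, all equal to $x$, and $X^1$ has $\lfloor bs\rfloor$ nonzero singular values, all equal to $tx$. The remainder satisfies $\|Y\|_q^q+\|Y\|_1\le(x^q+x)\epsilon k$.

The assumption at the origin and concavity give $f(v)\le L(v^q+v)$ for all $v\ge0$ and some $L$. The matrix $X=X^1+Y$ has the same measurements as $X^0$, and

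$$F(X)\le s\big[bf(tx)+L(x^q+x)(1+b)\epsilon\big].$$

Since $bf(tx)<f(x)$ and $F(X^0)=sf(x)$, a sufficiently small $\epsilon$ proves (i). ■

We next verify the properties of (6) stated in the Introduction.

**Lemma 3.3** *The function $p\mapsto C_p$ is a continuous, strictly increasing bijection of $[0,1]$ onto $[2,4]$. Moreover, $C_{1/2}=1+2/\sqrt3$, and $C_p=2+(\frac12+o(1))p^2$ as $p\to0$.*

**Proof.** Let $g(p,t)$ be the quotient in (6). The values $C_0=2$ and $C_1=4$ are immediate. For $0<t<1$, the derivative of $(1+bt)^2/(1+bt^2)$ in $b$ has the sign of $2t-t^2+bt^3>0$. Hence $g(p,t)$ is strictly increasing in $p$.

The function $g$ extends continuously to $[0,1)\times[0,1]$, with $g(p,0)=1$ and $g(p,1)=2$. Thus $C_p$ is continuous on $[0,1)$. It is continuous at $1$ because it is nondecreasing and lower semicontinuous. For $0<p<1$ we have $\partial_t\log g(p,1)=-p/2<0$. The maximum therefore exceeds $2$ and is attained in $(0,1)$, which gives strict monotonicity.

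For $p=1/2$ and $v=\sqrt t$, the quotient is $(1+v)/(1-v+v^2)$. Its maximum is $1+2/\sqrt3$, attained at $v=\sqrt3-1$.

As $p\to0$, the maximizers tend to $t=1$, the unique maximizer of $g(0,\cdot)$. The expansion

$$\log\frac{g(p,e^{-v})}2=\frac{pv}2-\frac{(2-p^2)v^2}8+O(v^4)$$

then gives $\log(C_p/2)\sim p^2/4$. ■

**Proof of Theorem 1.3.** (i) We have $C<C_p$, so Theorem 1.2(i) applies with a constant between the two. It gives $X^0$ such that every minimizer satisfies $\|X^*\|_p^p\le(1-c)\|X^0\|_p^p$. By subadditivity, $\|X^*-X^0\|_p^p\ge c\|X^0\|_p^p$.

(ii) Write $\mathcal A=\mathcal G/\sqrt{2\ell}$, and use Lemma 3.2 with $u=\ell^{1/4}$. First take $r=2s$. With probability tending to one, all $X$ of rank at most $2s$ with $\|X\|_F=1$ satisfy

$$\tfrac12\big(1-\sqrt{2/C}\big)^2-o(1)\le|\mathcal A(X)|^2\le\tfrac12\big(1+\sqrt{2/C}\big)^2+o(1).$$

Both limits lie in $(0,2)$, so $\delta_{2s}<1$.

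Next take $r=C_{p_0}s$. If $p\le p_0$ and $H=X^*-X^0$, then $|\mathcal A(H)|\le2\eta$, and Lemma 3.1 gives $\|H\|_1^2\le r\|H\|_F^2$. On one event of probability tending to one, all such $H$ therefore satisfy

$$\|H\|_F\le\frac{(2\sqrt2+o(1))\,\eta}{1-\sqrt{C_{p_0}/C}}.$$

The first inequality in (15) and Hölder's inequality give $\|H\|_p\le2^{1/p}s^{1/p-1/2}\|H\|_F$. This proves the error estimate. The last assertion follows from Lemma 3.3. ■

## 4 Remarks

**Remark 4.1 (Sharpness of (3))** Let $m/n\to0$, $k\to\infty$ and $\ell\to\infty$. By Lemma 3.2, with probability tending to one, every $H$ in the null space of a Gaussian map satisfies $\|H\|_1^2\ge(1-o(1))(\ell/n)\|H\|_F^2$. Suppose that $X$ has singular values $\tau_i\le1$ with $\sum\tau_i^2\ge ck$, and that $\|X-H\|_1=o(k)$. Then

$$\|H\|_1\le(1+o(1))\|X\|_1,\qquad\|H\|_F\|X\|_F\ge\langle H,X\rangle\ge(1-o(1))\|X\|_F^2.$$

Hence (3) must hold up to a factor $1+o(1)$.

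**Remark 4.2 (The best penalty)** Among the penalties in Theorem 1.2 that are $O(t^p)$ at the origin, $t^p$ has the smallest constant. Indeed, fix $0<t<1$ and put $\beta=\sup_xf(x)/f(tx)$. Then $f(1)\le\beta^Nf(t^N)=O((\beta t^p)^N)$ as $N\to\infty$. Thus $\beta\ge t^{-p}$, and $C_f\ge C_p$.

**Remark 4.3 (Rank one)** The assumption $s\ge K$ in Theorem 1.2(i) cannot be dropped. Let $2^m$ divide $n$. The Hurwitz–Radon construction gives a linear family of $n\times n$ matrices $J(u)$, $u\in\mathbb R^m$, that are orthogonal when $|u|=1$. Put $\mathcal A_0(ux^\top)=J(u)x$.

Suppose that $0\ne H\in\mathcal N(\mathcal A_0)$ has a singular value decomposition $\sum\sigma_iu_ix_i^\top$ with $\sigma_1\ge\sum_{i>1}\sigma_i$. The unit vectors $w_i=J(u_i)x_i$ satisfy $\sum\sigma_iw_i=0$. This forces $w_i=-w_1$ whenever $i>1$ and $\sigma_i>0$, so $H=S\mathcal A_0^*(w_1)$ for an $m\times m$ matrix $S$.

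Such matrices lie in a semialgebraic cone of dimension at most $m^2+n$, and $m^2+n$ further generic measurements exclude all of them. Every nonzero element of the remaining null space has $\sigma_1<\sum_{i>1}\sigma_i$, and hence $\sigma_1^p<\sum_{i>1}\sigma_i^p$. By Lemma 3.1, problem (2) recovers rank one from $2n+m^2$ measurements for every $0<p\le1$, although $C_p>2$.

**Remark 4.4 (Other shapes)** Theorems 1.1 and 1.2(i) hold for every aspect ratio, but we have proved sharpness only when $m/n\to0$. The bound $C_psn$ exceeds the dimension count $2s(m+n-2s)$ whenever $m/n<C_p/2-1$. For square matrices it does not improve the leading term of that count. We have not determined the optimal constant for square matrices, nor for $s$ proportional to $m$.

## 5 Appendix

### 5.1 Proof of Lemma 2.2

Part (b) is a matrix version of the quotient property used for random measurements in [20] and [18]. To obtain it for an arbitrary null space, we combine a variational normalization in the manner of Lewis [11] with Maurey's sampling argument [15].

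*Normalization.* Put $q=p/4$ and $A_a=A(e_a)$, where $e_1,\dots,e_m$ is the standard basis. For a positive definite $\ell\times\ell$ matrix $P$, set

$$\Gamma_P=\frac1m\sum_aA_a^\top PA_a,\qquad\Phi(P)=\frac kq\operatorname{tr}(I+\Gamma_P)^q-\log\det P.$$

Surjectivity gives $\operatorname{tr}\Gamma_P\ge c\|P\|$ for some $c>0$, and $\operatorname{tr}(I+\Gamma_P)^q\ge(\operatorname{tr}\Gamma_P)^q$. Thus $\Phi\to\infty$ when $\|P\|\to\infty$ or $\det P\to0$, and $\Phi$ has a minimizer $P$. At this point

$$P^{-1}=\frac km\sum_aA_a(I+\Gamma_P)^{q-1}A_a^\top.$$

Replace $\mathcal A$ by $P^{1/2}\mathcal A$. With $\Gamma=m^{-1}\sum_aA_a^\top A_a$ and $W=(I+\Gamma)^{q-1}$, we now have

$$\frac1m\sum_aA_aWA_a^\top=\frac1kI_\ell.\tag{16}$$

*Proof of (a).* Taking traces in (16) gives $\operatorname{tr}(\Gamma W)=\ell/k\le n$. The function $x(1+x)^{q-1}$ increases from zero to infinity. Let $\Lambda_0$ be the point where it equals $1/\gamma$. At most $\gamma n$ eigenvalues of $\Gamma$ exceed $\Lambda_0$. Let $\mathcal V$ be spanned by the eigenvectors for the others.

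The nonnegative quadratic form $u\mapsto\|A(u)|_{\mathcal V}\|_F^2$ has trace at most $m\Lambda_0n'$. At least half of its eigenvalues are therefore at most $2\Lambda_0n'$. This proves (a) with $\Lambda=2\Lambda_0$.

*Proof of (b).* Fix $y\ne0$. For $j\ge0$, let $\Pi_j$ be the spectral projection of $(I+\Gamma)^q$ for the interval $[2^j,2^{j+1})$. Only finitely many of these are nonzero. Put $W_j=W\Pi_j$ and $M_j=m^{-1}\sum_aA_aW_jA_a^\top$. Then

$$\sum_jM_j=\frac1kI,\qquad\|\Gamma W_j\|\le2^{j+1},\qquad\|W_j\|\le2^{-j(1-q)/q}.\tag{17}$$

Let $u=m^{-1/2}(g_1,\dots,g_m)$ with independent standard normal $g_a$. Then

$$A(u)W_jA(u)^\top y=\sum_{a,b}g_ag_bv_{ab},\qquad v_{ab}=m^{-1}A_aW_jA_b^\top y.$$

This vector has mean $M_jy$. Its expected squared distance from the mean is

$$\sum_{a,b}\big(|v_{ab}|^2+\langle v_{ab},v_{ba}\rangle\big)\le2\sum_{a,b}|v_{ab}|^2\le2^{j+2}\langle M_jy,y\rangle.\tag{18}$$

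Take independent copies $u_{ji}$ of $u$, for $1\le i\le N_j=2^{j+4}k$, and define

$$Y_j=\frac k{N_j}\sum_{i=1}^{N_j}u_{ji}u_{ji}^\top\mathcal A^*(y)W_j,\qquad Y=\sum_jY_j.$$

We have $\mathcal A(uu^\top\mathcal A^*(y)W_j)=A(u)W_jA(u)^\top y$. By (17) and (18), $\mathbb E\mathcal A(Y)=y$ and

$$\mathbb E|\mathcal A(Y)-y|^2\le\sum_j\frac{k^2}{N_j}2^{j+2}\langle M_jy,y\rangle=\frac{|y|^2}4.$$

To bound the size of $Y$, note that

$$\mathbb E\Big(\sum_{i\le N_j}u_{ji}u_{ji}^\top\Big)^2=\frac{N_j(N_j+m+1)}{m^2}I,\qquad\|\mathcal A^*(y)W_j^{1/2}\|_F^2=m\langle M_jy,y\rangle\le\frac mk|y|^2.$$

Since $k\le m$ and $N_j\ge16k$, it follows that

$$\mathbb E\|Y_j\|_F^2\le\frac{k(N_j+m+1)}{N_jm}\|W_j\||y|^2\le2\|W_j\||y|^2.$$

The rank of $Y_j$ is at most $N_j$. For $r\in\{p,1\}$, Hölder's inequality and (17) give

$$\mathbb E\|Y_j\|_r^r\le N_j^{1-r/2}\big(2\|W_j\||y|^2\big)^{r/2}\le16\cdot2^{j(1-r/(2q))}k^{1-r/2}|y|^r.$$

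Since $r/(2q)\ge2$, summation yields $\mathbb E\|Y\|_r^r\le32k^{1-r/2}|y|^r$. By Markov's inequality, with probability at least $1-\frac12-\frac15-\frac15>0$ we have

$$|y-\mathcal A(Y)|\le\frac{|y|}{\sqrt2},\qquad\|Y\|_r^r\le160\,k^{1-r/2}|y|^r\quad\text{for }r=p\text{ and }r=1.$$

Choose such a $Y$, apply the same construction to the residual $y-\mathcal A(Y)$, and repeat. The sum of the resulting matrices converges to an exact preimage of $y$. By subadditivity, it satisfies (b) with $D_p=160/(1-2^{-p/2})$. ■
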